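\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\WC}{\mathrm{WC}}
\newcommand{\quantifierbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}\textbf{Quantifiers.} #1\end{minipage}}\par\medskip}
\setlist{nosep}

\title{Inverse knapsack at a fixed number of capacities:\\ an efficient approximation scheme for realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

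\begin{document}
\maketitle

\begin{abstract}
A set of items and $k$ knapsack capacities determine $k$ curves of best value against item count. We give an efficient approximation scheme for the inverse problem, in which the curves are prescribed and both the items and the capacities are unknown. Given $k$ positive curves, listed entry by entry in $s$ bits, and $0<\delta\le1$, a deterministic algorithm runs in time $2^{(k/\delta)^{O(1)}}s^{O(1)}$. It either proves that no instance produces the curves, or constructs an instance that reproduces every entry within a factor $1+\delta$. The curves may have any length. They may be the optima with at most $n$ items or the concave hulls of those optima, with or without cardinality caps. For uncapped hulls satisfying dominance, the same running time gives an instance whose multiplicative error is within $1+\delta$ of the best possible. The tests behind the algorithm form a sequence of necessary conditions whose intersection is exactly realizability and whose error vanishes uniformly in the length of the curves. In contrast, the exchange closure of Chaudhary and Khandelwal accepts hull pairs whose error approaches two, the worst factor that dominance permits.
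\end{abstract}

\section{Introduction}\label{sec:intro}
Given curves of best value against item count at several capacities, can we find one set of items that explains them all, or show that there is none? Chaudhary and Khandelwal posed this question for the concave hulls of the curves at two capacities \cite{CK1}. They answer it when the larger hull stops growing within three items. For curves of arbitrary length they give necessary conditions and place the exact problem in $\Sigma_2^p$.

We answer the question for curves of every length, up to a relative error chosen in advance, at any fixed number of capacities. There are three obstacles. A relative guarantee at every count involves an unbounded number of magnitudes of value. Sizes cannot simply be rounded, because a few valuable items may leave a tiny residual capacity in which other items matter. Finally, a proposed instance must respect the curves on all of its feasible subsets. We show that every instance can be replaced by a bounded core and a sequence of layers with short descriptions, in which all subset bounds follow from tests on boundedly many layers at a time.

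\par\medskip
\noindent\textbf{Contributions.}\par\smallskip
\noindent\textbf{Reconstruction.} For $k$ explicitly listed positive curves and free capacities, time $2^{(k/\delta)^{O(1)}}s^{O(1)}$ suffices to refute realizability or to realize the curves within a factor $1+\delta$. The result covers cardinality-constrained optima, their hulls, caps, and interval data whose endpoints have bounded ratio at count one (Theorem~\ref{thm:main}, Corollary~\ref{cor:gap}).
\par\smallskip
\noindent\textbf{Nearest realizable hulls.} For fixed $k$ and uncapped hulls satisfying dominance, the least achievable multiplicative error has an efficient polynomial-time approximation scheme (Theorem~\ref{thm:nearest}).
\par\smallskip
\noindent\textbf{Few distinct items.} For curves of length $b$, the constructed instance has $(k/\delta)^{O(1)}\log(2b)$ distinct items, with multiplicities. The logarithm is necessary (Corollary~\ref{cor:gap}, Proposition~\ref{prop:types}).
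\par\smallskip
\noindent\textbf{A complete sequence of closures.} Realizability is the intersection of window closures $\WC_K$. Each is decidable in polynomial time for fixed $K$ and has error at most $1+20/K$. The worst error of exchange closure is two (Theorem~\ref{thm:closure}, Proposition~\ref{prop:ec}).

\paragraph{A data interpretation.}
The question in \cite{CK1} arose from revenue curves for an advertising break with and without a reserved spot. If such curves are known up to a relative tolerance, the algorithm either rules out every pool of advertisements and every pair of break lengths, or returns a pool and break lengths that fit a slightly larger tolerance.

\subsection{Relation to prior work}\label{sec:related}
The model, pruning to vertex witnesses, and exchange closure (EC) are due to Chaudhary and Khandelwal \cite{CK1}; we use the numbering of their revised version. That version proves that EC is exact when the larger terminal count is at most three and is insufficient from four on. It also gives a polynomial algorithm for fixed terminal counts. Their second paper measures failure of realizability by the size of a common first increment that repairs a pair, and determines its worst-case order of growth \cite{CK2}. Neither paper gives an approximation scheme for a prescribed pair, and we know of no earlier one.

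Gilmore and Gomory \cite{GG} and Blair and Jeroslow \cite{BJ} study optimal values as functions of the right-hand side. The inverse knapsack problems of Burkard and Pferschy \cite{BP} and of Roland, Figueira and De Smet \cite{RFS} modify a given item set. Closer in spirit is the scheme of O'Donnell and Servedio, which approximately reconstructs a threshold function from its Chow parameters \cite{OS}. Their data are averages and their error is additive. Our data are maxima, and the error is relative at every entry.

Several tools are borrowed. Separating valuable items from the rest goes back to Ibarra and Kim \cite{IK}. Rounding a linear program with two fractional items is standard for cardinality-constrained knapsack \cite{CKPP}. Lemma~\ref{lem:scales} is the Diophantine decomposition of Frank and Tardos \cite{FT}, with the estimates we need. It is usually applied to shorten weights, as in the knapsack kernels of \cite{EKMR}; we use it to move different magnitudes of size far apart. A dynamic program that passes through successive magnitudes appears in the scheduling scheme of Hochbaum and Shmoys \cite{HS}. The new steps are a normal form that preserves all the curves at once, and the reduction of its subset bounds to local tests.

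\paragraph{What is not claimed.}
We do not decide exact realizability in polynomial time. The capacities are chosen by the algorithm and cannot be prescribed. Profiles refer to sets of at most $n$ items, not exactly $n$. The dependence on $k/\delta$ is far too large for computation, and we have not optimized it.

\section{Setting and reduction to demands}\label{sec:setting}
An instance has finitely many items $e$, with rational values $a_e\ge0$ and sizes $d_e>0$, and rational capacities $0\le C_1<\dots<C_k$. A common scaling makes the sizes and capacities integers. We write $G(S)$ and $d(S)$ for the value and size of a set. Caps $\kappa_j\in\{1,2,\dots\}\cup\{\infty\}$ are part of the input, and \emph{uncapped} means that all are infinite. A set is \emph{$j$-admissible} if $d(S)\le C_j$ and $|S|\le\kappa_j$. The $j$th \emph{profile} is
\[
 F_j(n)=\max\{G(S): S\text{ is $j$-admissible},\ |S|\le n\}\qquad(n=0,1,\dots),
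\]
and the $j$th \emph{hull} $H_j$ is its least concave majorant. For $k=2$ these are the hulls of \cite{CK1}, continued as constants after their terminal counts. The word \emph{curve} means profile throughout or hull throughout, and we denote the $j$th curve by $\Phi_j$.

For a nondecreasing, concave, eventually constant sequence $H$ with $H(0)=0$, put $H^*(c)=\max_n\{H(n)-cn\}$ for $c\ge0$. Then
\begin{equation}\label{eq:dual}
 H(n)=\min_{c\ge0}\{H^*(c)+cn\}.
\end{equation}
We call $G(S)-c|S|$ the \emph{net value} of $S$ at price $c$. Thus $H_j^*(c)$ is the largest net value of a $j$-admissible set.

A \emph{target} $T=(T_1,\dots,T_k)$ of length $b$ consists of nondecreasing rational sequences with $T_j(0)=0<T_j(1)$ and $T_j(n)=T_j(b)$ for $n>b$. Hull targets must also be concave. A target is \emph{realizable} if some instance has $\Phi_j=T_j$ for every $j$. Zero curves at the lowest capacities may be omitted, since capacities below every item size produce them.

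A \emph{corridor} is a pair of targets $L\le U$, and an instance \emph{lies in} it if $L_j\le\Phi_j\le U_j$ for every $j$. The input lists all $b$ entries of each sequence and the caps in binary. Its bit length is $s$, so $b\le s$.

\begin{theorem}[Reconstruction]\label{thm:main}
Let $(L,U)$ be a corridor of profiles or hulls, with arbitrary caps, and let $K$ be an integer with
\[
 K\ge\max\{1000,\ k,\ \max_j U_j(1)/L_j(1)\}.
\]
In time $2^{K^{O(1)}}s^{O(1)}$, a deterministic algorithm either correctly reports that no instance lies in the corridor, or returns an instance with
\[
 (1-15/K)L_j\le\Phi_j\le(1+4/K)U_j\qquad(1\le j\le k).
\]
That instance has $K^{O(1)}\log(2b)$ distinct items, listed with multiplicities. All implied constants are absolute.
\end{theorem}
\quantifierbox{A negative answer excludes every item set and every choice of capacities. A positive answer is approximate only in value: the curves of the returned instance are defined with exact capacity and count constraints.}

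The proof ends in Section~\ref{sec:algorithm}. Until then we fix the corridor and $K$, and use the parameters of Table~\ref{tab:notation}. From $g^K\ge2$ and $K\ge1000$ we obtain
\begin{equation}\label{eq:parameters}
 u+1\le K^2,\qquad g^u\le2K^6,\qquad \log_g\Gamma\le2K^{10},\qquad g^w\ge\Gamma^3,\qquad \sum_{\ell<i}v_\ell=Kv_i.
\end{equation}

\begin{table}[htbp]
\centering\small
\caption{Parameters. Only $h_j$ depends on the corridor.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}\toprule
Symbol & Role\\\midrule
$\eps=1/K$,\quad $g=1+\eps$ & Accuracy and rounding ratio.\\
$v_i=g^i$ for $i\in\mathbb Z$ & Value associated with level $i$.\\
$h_j=U_j(1)$ & Bound on the value of an item that fits $C_j$.\\
$u=\lceil\log_gK^6\rceil$ & Number of lower levels that a witness may use.\\
$m=K^8$,\quad $\eta=K^{-17}$ & Number of size scales and accuracy within a scale.\\
$\Lambda=2^{K^9}$,\quad $\Gamma=\Lambda^2$ & Bounds on ratios within a scale.\\
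$w=K^{11}$ & Radius of a window of levels.\\\bottomrule
\end{tabular}
\end{table}

If $L_j(b)>bh_j$ for some $j$, no instance lies in the corridor and we reject it at once. Assume otherwise.

An instance \emph{obeys} $\beta U$ if $G(S)\le\beta U_j(|S|)$ for every $j$ and every $j$-admissible $S$. This is equivalent to $\Phi_j\le\beta U_j$ for all $j$, by monotonicity of $U_j$ and, for hulls, concavity. The lower bounds are expressed by demands. A \emph{demand} $\sigma=(j,i,n,c)$ has a capacity index $j$, a \emph{level} $i$, a finite count $1\le n\le\kappa_j$ and a price $c\ge0$. A set $S$ \emph{meets it with factor $\beta$} if
\[
 d(S)\le C_j,\qquad |S|\le n,\qquad G(S)-c|S|\ge\beta v_i.
\]

\begin{lemma}[Logarithmically many demands]\label{lem:demands}
In time polynomial in $K$ and $s$ we can construct at most $K^3\log_2(2b)$ demands, at most one for each pair $(j,i)$, that satisfy
\begin{equation}\label{eq:regular}
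 h_j\le K^2v_i,\qquad cn\le2K^2v_i,
\end{equation}
and have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item An instance in the corridor meets every demand with factor $1$.
\item An instance that meets every demand with factor $1-13\eps$ has $\Phi_j\ge(1-15\eps)L_j$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We sample $L_j$, or $L_j^*$ in the case of hulls, at the values $v_i$. Put $\beta=1-13\eps$.

For profiles, take every $i$ with $L_j(1)/g<v_i\le L_j(b)$. Let $n_i$ be the least count with $L_j(n_i)\ge v_i$, and use the demand $(j,i,\min\{n_i,\kappa_j\},0)$. Then \eqref{eq:regular} and (a) are immediate. For (b), fix $n\ge1$ and take the largest $v_i\le L_j(n)$. Since $n_i\le n$, we get $F_j(n)\ge\beta v_i\ge\beta L_j(n)/g$.

For hulls, $L_j^*$ decreases continuously and strictly from $L_j(b)$ to $0$ on $[0,L_j(1)]$. Take every $i$ with $\eps L_j(1)\le v_i<L_j(b)$, define $c_i>0$ by $L_j^*(c_i)=v_i$, and use the demand
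\[
 \bigl(j,\ i,\ \min\{\lceil Kv_i/c_i\rceil,\kappa_j\},\ (1-\eps)c_i\bigr).
\]
The inequalities $c_i\le h_j\le KL_j(1)\le K^2v_i$ give \eqref{eq:regular}. An instance in the corridor has a $j$-admissible set of net value at least $v_i$ at price $c_i$, and we may assume that all its values exceed $c_i$. If it has more than $\lceil Kv_i/c_i\rceil$ items, keep exactly that many; each contributes at least $\eps c_i$ at the reduced price. This proves (a).

For (b), we claim that
\[
 H_j^*((1-\eps)c)\ge(\beta/g)L_j^*(c)-\eps L_j(1)\qquad(c\ge0).
\]
The right side is nonpositive unless $L_j^*(c)>g\eps L_j(1)$. In that case the largest $v_i<L_j^*(c)$ has a demand and $c_i>c$, so the left side is at least $\beta v_i\ge(\beta/g)L_j^*(c)$. Since $\beta/g\le1-\eps$, the claim and \eqref{eq:dual} give
\[
 H_j(n)\ge(\beta/g)L_j(n)-\eps L_j(1)\ge(1-15\eps)L_j(n)\qquad(n\ge1).
\]

In both cases $h_j/K^2\le v_i\le bh_j$, which leaves at most $K^2\log_2(2b)$ levels for each $j$.
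\end{proof}

\section{Layered instances and window tests}\label{sec:layers}
We now define the instances that the algorithm searches. Their values come from short lists determined by the demands. Their sizes belong to at most $m$ widely separated scales.

\subsection{The normal form}
Let $A_{\mathrm{core}}$ be the set of integer powers of $g$ in $\bigcup_j[h_j/K^3,gh_j]$. A level is \emph{active} if some demand has that level. For an active level $\ell$, let $A_\ell$ consist of $A_{\mathrm{core}}$ and all powers of $g$ within a factor $\Gamma$ of one of the numbers
\[
 v_\ell,\qquad v_i/n\quad\text{for a demand $(j,i,n,c)$ with $\ell\le i\le\ell+u$}.
\]
Put
\[
 M=\bigl\lceil\Gamma^3\max\{v_\ell/a:\ell\text{ active},\ a\in A_\ell\}\bigr\rceil .
\]
Since $v_\ell\in A_\ell$, we have $M\ge\Gamma^3$. The \emph{rate} of an item is its size divided by its value. A \emph{type} of level $\ell$ and \emph{scale} $\nu\in\{0,\dots,m-1\}$ is an item whose value lies in $A_\ell$ and whose rate $q$ is a power of $g$ with
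\begin{equation}\label{eq:rate}
 \frac{M^\nu}{\Gamma v_\ell}\le q\le\frac{\Gamma M^\nu}{v_\ell}.
\end{equation}
By \eqref{eq:parameters}, a level has at most $K^{14}$ values and $K^{19}$ rates, hence at most $K^{33}$ types.

\begin{definition}[Layered instance]\label{def:layered}
A layered instance is the disjoint union of a \emph{core} $B$ and \emph{layers} $E_\ell$, empty at inactive levels, subject to the following conditions.
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=3.5em]
\item The core has at most $K^7$ items, with values in $A_{\mathrm{core}}$. Every capacity and every core size has the form $\sum_{\nu=0}^{m-1}y_\nu M^\nu$ with integers $|y_\nu|\le\Lambda$.
\item Every positive \emph{residual} $C_j-d(B_0)$, where $B_0\subseteq B$, lies in $[M^\nu/2,\Lambda M^\nu]$ for some $\nu\in\{0,\dots,m-1\}$, called its scale.
\item The layer $E_\ell$ consists of copies of types of level $\ell$, and $G(E_\ell)\le K^4v_\ell$. Each type present has multiplicity $\lceil g^r\rceil$ for some integer $r\ge0$, and its copies have total value at least $v_\ell/\Gamma$.
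\end{enumerate}
\end{definition}

The choice of $M$ makes every type of scale $\nu$ larger than $\Gamma M^{\nu-1}$. By (L2),
\begin{equation}\label{eq:nofit}
 \text{a type of scale $\nu$ has size greater than $gt$ for every positive residual $t$ of scale below $\nu$.}
\end{equation}

\subsection{Local tests control every subset}
A set of value about $v_i$ gains almost nothing from layers far below level $i$. It may gain much from layers far above, because those can contain many cheap items. We show that one representative from each scale accounts for all such layers.

Call a type of level $\ell$ \emph{fine} if its value is at most $v_{\ell-w}$. For $i\in\mathbb Z$ and a scale $\nu$, consider the fine types of scale $\nu$ present in layers $\ell>i+w$. If there are any, their \emph{leader at $i$} is one of largest value, with ties resolved by a fixed order on all types. The \emph{window} $W_i$ consists of the core, the layers $E_{i-w},\dots,E_{i+w}$, and all copies of the leaders at $i$ in their layers. It meets at most $2w+1+m\le3w$ layers.

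A set $S$ \emph{nearly fits} $C_j$ if
\[
 d(S\setminus B)\le g\bigl(C_j-d(S\cap B)\bigr).
\]
The allowance is thus a fraction of the residual, which may be much smaller than $C_j$.

\begin{definition}[Window tests]\label{def:tests}
A layered instance \emph{passes} if the following conditions hold for every $i\in\mathbb Z$.
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=3.5em]
\item Every demand of level $i$ is met with factor $1-13\eps$ by a subset of $W_i$.
\item For every $j$, each $S\subseteq W_i$ that nearly fits $C_j$ and has $|S|\le\kappa_j$ satisfies $G(S)\le(1+2\eps)U_j(|S|)$.
\end{enumerate}
\end{definition}

\begin{proposition}[Local to global]\label{prop:sound}
A layered instance that passes satisfies $(1-15\eps)L_j\le\Phi_j\le(1+4\eps)U_j$ for every $j$.
\end{proposition}
\begin{proof}
We move an arbitrary admissible set into one window without increasing its count. The lower bounds already follow from (W1) and Lemma~\ref{lem:demands}(b).

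Let $S$ be nonempty and $j$-admissible. Choose $i$ with $v_i\le G(S)<v_{i+1}$, and put $t=C_j-d(S\cap B)$. Let $S^-$ and $S^+$ be the parts of $S$ in layers below $i-w$ and above $i+w$. By (L3) and \eqref{eq:parameters},
\[
 G(S^-)\le K^5v_{i-w}\le\eps G(S).
\]
Delete $S^-$.

If $S^+$ is nonempty, let $e$ be a most valuable member and let $\nu$ be its scale. Its value is below $v_{i+1}$ and its level exceeds $i+w$, so it is fine. Hence scale $\nu$ has a leader at $i$, of some level $\ell>i+w$ and value $a$ with $a_e\le a\le v_{\ell-w}$. Put $r=\lceil G(S^+)/a\rceil$. Then $r\le|S^+|$ and
\[
 G(S^+)\le ra\le G(S^+)+a\le2v_{\ell-w}\le2v_\ell/\Gamma^3 .
\]
By (L3), the leader has at least $r$ copies. By \eqref{eq:rate}, $r$ copies have total size at most $2M^\nu/\Gamma^2$. Since $d_e\le t$, \eqref{eq:nofit} shows that $t$ has scale at least $\nu$, so this total size is at most $4t/\Gamma^2\le\eps t$. Replace $S^+$ by these copies.

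The resulting set lies in $W_i$, nearly fits $C_j$, has at most $|S|$ items, and is worth at least $(1-\eps)G(S)$. Now (W2) and monotonicity of $U_j$ give
\[
 G(S)\le\frac{1+2\eps}{1-\eps}\,U_j(|S|)\le(1+4\eps)U_j(|S|).\qedhere
\]
\end{proof}

\section{Necessity of the window tests}\label{sec:rounding}
The converse is the main structural step. It makes no assumption on the number of items or on the sizes in the original instance.

\begin{theorem}[Normal form]\label{thm:normal}
If some instance lies in the corridor, then some layered instance passes.
\end{theorem}

We first separate the magnitudes of the residuals. We then construct the layered instance and verify the two tests in Lemmas~\ref{lem:W1} and~\ref{lem:W2}.

\subsection{Separating size scales}
A \emph{form} is a linear function on $\mathbb R^m$ with coefficients in $\{-1,0,1\}$. The next lemma follows the decomposition in \cite{FT}.

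\begin{lemma}[Scale separation]\label{lem:scales}
For every $x\in\mathbb R^m$ there is a vector $x'=\sum_{\nu=0}^{m-1}M^\nu y_\nu$, with $y_\nu\in\mathbb Z^m$ and $\|y_\nu\|_\infty\le\Lambda$, at which every form has the same sign as at $x$. Moreover, the forms positive at $x$ can be given scales $\nu(\varphi)\in\{0,\dots,m-1\}$ with these properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M^{\nu(\varphi)}/2\le\varphi(x')\le\Lambda M^{\nu(\varphi)}$.
\item If $\nu(\varphi)=\nu(\psi)$, the ratios $\varphi(x')/\psi(x')$ and $\varphi(x)/\psi(x)$ agree within a factor $1+\eta$.
\item If $\nu(\varphi)<\nu(\psi)$, then $\varphi(x)\le\eta\psi(x)$.
\end{enumerate}
In particular, $\varphi(x)\le\psi(x)$ implies $\nu(\varphi)\le\nu(\psi)$, and $\nu(\varphi)\le\nu(\psi)$ implies $\varphi(x)\le3\Lambda\psi(x)$.
\end{lemma}
\begin{proof}
We approximate $x$ by a multiple of an integer vector and repeat on the error. Put $Q=K^{26}$ and $\zeta=m/Q=K^{-18}$, and note that $2mQ^m\le\Lambda$.

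Start with $z_{m-1}=x$ and let $\nu$ run from $m-1$ down to $0$. If $z_\nu=0$, put $y_\nu=0$ and $\lambda_\nu=1$. Otherwise Dirichlet's simultaneous approximation theorem gives an integer $1\le p\le Q^m$ and $y_\nu\in\mathbb Z^m$ with
\[
 \bigl\|\,p\,z_\nu/\|z_\nu\|_\infty-y_\nu\bigr\|_\infty\le1/Q,
\]
and we put $\lambda_\nu=\|z_\nu\|_\infty/p$. Set $z_{\nu-1}=z_\nu-\lambda_\nu y_\nu$. Then $\|y_\nu\|_\infty\le Q^m$ and $\|z_{\nu-1}\|_\infty\le\lambda_\nu/Q$. Coordinates of $z_\nu$ that are zero or have maximum absolute value are reproduced exactly. Each nontrivial step therefore shrinks the support, and $z_{-1}=0$.

A form that vanishes at every $y_\nu$ vanishes at both $x$ and $x'$. For any other form $\varphi$, let $\nu=\nu(\varphi)$ be the largest index with $\varphi(y_\nu)\ne0$. Then $1\le|\varphi(y_\nu)|\le\Lambda/2$, and
\begin{align*}
 |\varphi(x)-\lambda_\nu\varphi(y_\nu)|&=|\varphi(z_{\nu-1})|\le\zeta\lambda_\nu,\\
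 |\varphi(x')-M^\nu\varphi(y_\nu)|&\le\Lambda M^{\nu-1}\le\zeta M^\nu .
\end{align*}
Both approximations have relative error at most $\zeta$. This proves the sign statement and (a), and it proves (b) because $(1+\zeta)^2/(1-\zeta)^2\le1+\eta$. If $\nu(\varphi)<\nu=\nu(\psi)$, then $\varphi(x)=\varphi(z_{\nu-1})\le\zeta\lambda_\nu$, whereas $\psi(x)\ge(1-\zeta)\lambda_\nu$. This proves (c). The last sentence of the lemma follows from (a)--(c).
\end{proof}

\subsection{The construction}
Fix an instance in the corridor. We modify it in five steps.

\paragraph{Step 1: witnesses and the core.}
Delete items of value zero and round every other value up to a power of $g$. We call the result the \emph{old} instance. It obeys $gU$ and meets every demand with factor $1$. For each demand $\sigma=(j,i,n,c)$, choose an inclusion-minimal set $S_\sigma$ meeting it with factor $1$, and call this set its \emph{witness}. Every item of $S_\sigma$ has value in $(c,gh_j]$. By minimality the net value of $S_\sigma$ is below $v_i+gh_j$, so \eqref{eq:regular} gives
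\begin{equation}\label{eq:gross}
 G(S_\sigma)\le v_i+gh_j+cn\le K^3v_i .
\end{equation}

Let $B$ consist of the items that have value greater than $\eps v_i$ in some witness of level $i$. Such a witness has $h_j/K^2\le v_i<gKh_j$, which allows at most $K^2$ levels for each $j$. By \eqref{eq:gross}, it contributes at most $K^4$ items. Thus $|B|\le K^7$, and the values in $B$ belong to $A_{\mathrm{core}}$.

For an item $e\notin B$ in some witness, let $\ell(e)$ be the least level of a witness containing it. This level is active, and $a_e\le\eps v_{\ell(e)}$. At most $k$ witnesses have a given level, so the items with $\ell(e)=\ell$ have total value at most $K^4v_\ell$.

\paragraph{Step 2: trimming.}
For $\sigma=(j,i,n,c)$, put $t_\sigma=C_j-d(S_\sigma\cap B)$. Obtain $X_\sigma$ from $S_\sigma\setminus B$ by removing each item for which
\[
 \ell(e)<i-u,\qquad\text{or}\qquad d_e/a_e>Kt_\sigma/v_i,\qquad\text{or}\qquad a_e<\eps v_i/n .
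\]
Each rule removes value at most $\eps v_i$. For the first, the bound is $K^5v_{i-u}\le\eps v_i$. For the second and third, use $d(S_\sigma\setminus B)\le t_\sigma$ and $|S_\sigma|\le n$. Hence
\begin{equation}\label{eq:trim}
 (S_\sigma\cap B)\cup X_\sigma\ \text{ has net value at least $(1-3\eps)v_i$ at price $c$.}
\end{equation}

Discard every item outside $B\cup\bigcup_\sigma X_\sigma$. For each remaining $e\notin B$, let $t_e$ be the minimum of $t_\sigma$, and let $p_e$ be the maximum of $v_i/n$, over the demands $\sigma=(j,i,n,c)$ with $e\in X_\sigma$. These demands have levels in $[\ell(e),\ell(e)+u]$, and
\begin{equation}\label{eq:anchors}
 t_e>0,\qquad d_e/a_e\le Kt_e/v_{\ell(e)},\qquad a_e\ge\eps p_e .
\end{equation}

\paragraph{Step 3: new sizes.}
Apply Lemma~\ref{lem:scales} to the vector $x$ of capacities and core sizes, padded with zeros. Read the new capacities $C'_j$ and core sizes from $x'$. Preservation of signs keeps the capacities nonnegative and ordered, and the core sizes positive. Every residual $t$ is the value of a form at $x$; write $t'$ for its value at $x'$. Conditions (L1) and (L2) now hold.

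For $e\notin B$, fix a demand attaining $t_e$. It determines $t'_e$ and a scale $\nu(e)$. Let $q_e$ be the least power of $g$ with
\[
 q_e\ge t'_e\max\left\{\frac{g^2d_e}{a_et_e},\ \frac{K^{-11}}{v_{\ell(e)}}\right\},
\]
and give $e$ the new size $d'_e=q_ea_e$. Then
\begin{equation}\label{eq:newsize}
 g^2\frac{d_e}{t_e}\le\frac{d'_e}{t'_e}\le g^3\frac{d_e}{t_e}+gK^{-11}\frac{a_e}{v_{\ell(e)}} .
\end{equation}
By \eqref{eq:anchors} and Lemma~\ref{lem:scales}(a), the quantity $q_ev_{\ell(e)}/M^{\nu(e)}$ lies between $K^{-11}/2$ and $g^3K\Lambda$. Thus $q_e$ satisfies \eqref{eq:rate} at level $\ell(e)$ and scale $\nu(e)$.

\paragraph{Step 4: splitting.}
Leave $e\notin B$ intact if $a_e\in A_{\ell(e)}$. Otherwise the definition of $A_{\ell(e)}$ and the bounds $\eps p_e\le a_e\le\eps v_{\ell(e)}$ give
\begin{equation}\label{eq:split}
 \Gamma p_e<a_e<v_{\ell(e)}/\Gamma,\qquad a_e\notin[h_j/K^3,gh_j]\quad\text{for every }j .
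\end{equation}
In this case let $a'_e$ be the least power of $g$ that is at least $K^{12}p_e$. Then $a'_e\in A_{\ell(e)}$ and $a'_e\le\eps a_e$. We \emph{split} $e$: we replace it by $\lfloor a_e/a'_e\rfloor$ pieces, each of value $a'_e$ and rate $q_e$. Their total value lies in $[(1-\eps)a_e,a_e]$, and their total size is at most $d'_e$. An intact item counts as its own single piece. Every piece of $e$ is now a copy of a type of level $\ell(e)$ and scale $\nu(e)$, and we place it in $E_{\ell(e)}$.

\paragraph{Step 5: multiplicities.}
In each layer, reduce every positive multiplicity $\mu$ to $\lceil g^r\rceil$, where $g^r$ is the largest power of $g$ not exceeding $\mu$. The new multiplicity lies in $[\mu/g,\mu]$. Then delete from $E_\ell$ every type whose copies are worth less than $v_\ell/\Gamma$ in total. Condition (L3) holds, so the resulting \emph{new} instance is layered.

\subsection{Verification of the tests}
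\begin{lemma}[Demands survive]\label{lem:W1}
The new instance satisfies \textup{(W1)}.
\end{lemma}
\begin{proof}
We follow a witness through the construction and then remove its small excess in size and count. Fix $\sigma=(j,i,n,c)$. Its core part still fits, since $t'_\sigma\ge0$. If $X_\sigma$ is empty, \eqref{eq:trim} finishes the proof. Assume that it is nonempty, so that $t_\sigma>0$. All its pieces have levels in $[i-u,i]$.

\emph{Size.} For $e\in X_\sigma$ we have $t_e\le t_\sigma$, so $\nu(e)$ is at most the scale of $t_\sigma$. We claim that
\[
 \frac{d'_e}{t'_\sigma}\le(1+\eta)g^3\frac{d_e}{t_\sigma}+2K^{-11}\frac{a_e}{v_{\ell(e)}} .
\]
If the scales agree, multiply the upper bound in \eqref{eq:newsize} by $t'_e/t'_\sigma\le(1+\eta)t_e/t_\sigma$. If $\nu(e)$ is smaller, \eqref{eq:rate} and (L2) bound the left side by $(2\Gamma/M)a_e/v_{\ell(e)}$, which is at most the second term. This proves the claim. By \eqref{eq:gross} and \eqref{eq:parameters}, the sum of $a_e/v_{\ell(e)}$ over $X_\sigma$ is at most $K^3g^u\le2K^9$. Since $d(X_\sigma)\le t_\sigma$, the pieces of $X_\sigma$ have total size at most
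\[
 \bigl((1+\eta)g^3+4\eps^2\bigr)t'_\sigma\le(1+4\eps)t'_\sigma .
\]

\emph{Count.} Put $n_0=n-|S_\sigma\cap B|$. Then $n_0\ge|X_\sigma|\ge1$ and $n\le n_0+K^7\le K^8n_0$. Each piece of a split member of $X_\sigma$ is worth at least $K^{12}v_i/n$. By \eqref{eq:gross}, there are at most $n/K^9\le\eps n_0$ such pieces. Hence $X_\sigma$ has at most $(1+\eps)n_0$ pieces in all.

\emph{Net value.} For a split $e\in X_\sigma$, \eqref{eq:regular} gives $c\le2K^2p_e\le\eps a'_e$. Every piece therefore has positive net value, and the pieces of $e$ have total net value at least $(1-\eps)^2a_e$. Copies of a type are interchangeable, so after the reduction of multiplicities the witness can keep at least a fraction $1/g$ of its copies of each type. The deleted types cost at most $(u+1)K^{33}v_i/\Gamma\le\eps v_i$. By \eqref{eq:trim}, the core part and the surviving pieces have net value at least $(1-7\eps)v_i$.

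Finally, take each surviving piece to the extent $1/(1+4\eps)$. This is feasible for the linear program with variables in $[0,1]$, size bound $t'_\sigma$ and count bound $n_0$. A vertex maximizing net value has at most two fractional coordinates. Dropping them costs at most $2\eps v_i$, because every member of $S_\sigma\setminus B$ has value at most $\eps v_i$. Together with $S_\sigma\cap B$, the chosen pieces form a subset of $W_i$ that fits $C'_j$ and has at most $n$ items. Its net value is at least
\[
 \bigl((1-7\eps)(1-4\eps)-2\eps\bigr)v_i\ge(1-13\eps)v_i .\qedhere
\]
\end{proof}

The upper bounds need more care. Separating the scales makes some items almost free, and splitting could let part of an oversized item fit. The next proof controls both effects.

\begin{lemma}[Upper bounds survive]\label{lem:W2}
The new instance satisfies \textup{(W2)}.
\end{lemma}
\begin{proof}
We turn a subset of a window into a fractional packing of the old instance, in which only items of negligible value are fractional. Let $S\subseteq W_i$ be nonempty, nearly fit $C'_j$, and have $|S|\le\kappa_j$. Put $B_0=S\cap B$, and let $t=C_j-d(B_0)$ be its old residual. Since $t'\ge0$, we have $t\ge0$. If $t=0$, then $t'=0$ and $S=B_0$, which is $j$-admissible in the old instance and so has value at most $gU_j(|S|)$. Assume that $t>0$.

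For $e\notin B$, let $z_e\in[0,1]$ be the total value of the pieces of $e$ in $S$, divided by $a_e$. This number is $0$ or $1$ for intact items, and
\[
 G(S)=G(B_0)+\sum_ez_ea_e,\qquad \sum_ez_e\le|S|-|B_0|,\qquad \sum_ez_ed'_e\le gt' .
\]
From now on we consider only items with $z_e>0$. By \eqref{eq:nofit}, their scales are at most the scale of $t$.

\emph{The fractional packing fits.} If $e$ has the same scale as $t$, then \eqref{eq:newsize} and Lemma~\ref{lem:scales}(b) give $d_e/t\le(1+\eta)g^{-2}d'_e/t'$. These items contribute at most $(1+\eta)t/g$ to $\sum_ez_ed_e$.

An item $e$ of smaller scale belongs to a set $X_\sigma$ with
\[
 d(X_\sigma)\le t_\sigma=t_e\le\eta t,
\]
by Lemma~\ref{lem:scales}(c). The level of $\sigma$ lies in $[\ell(e),\ell(e)+u]$. Since the window meets at most $3w$ layers, at most $3wk(u+1)\le K^{15}$ demands arise in this way. Their sets have total old size at most $K^{15}\eta t=\eps^2t$. Therefore
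\[
 \sum_ez_ed_e\le\bigl((1+\eta)/g+\eps^2\bigr)t\le t .
\]

\emph{Its split items are cheap.} Let $e$ be split. Lemma~\ref{lem:scales} gives $t_e\le3\Lambda t\le3\Lambda C_j$. By \eqref{eq:anchors} and \eqref{eq:split},
\[
 d_e\le Kt_e\,a_e/v_{\ell(e)}\le3K\Lambda C_j/\Gamma\le C_j .
\]
Thus the whole item fits $C_j$ in the old instance, and $a_e\le gh_j$. The second part of \eqref{eq:split} now forces $a_e<h_j/K^3$.

Keep $B_0$ and the intact items fixed. Maximize value over fractions of the split items under consideration, subject to total old size at most $C_j$ and total count at most $|S|$. The vector $z$ is feasible, and an optimal vertex has at most two fractional coordinates. Dropping them leaves a $j$-admissible set of the old instance, with at most $|S|$ items and value at least $G(S)-2h_j/K^3$. Hence
\[
 G(S)\le gU_j(|S|)+2h_j/K^3\le(1+2\eps)U_j(|S|).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:W1} and~\ref{lem:W2} complete the proof of Theorem~\ref{thm:normal}.

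\section{The algorithm and its complexity}\label{sec:algorithm}
We use Kannan's theorem that feasibility of an integer linear program with $r$ variables and bit length $s'$ can be decided deterministically in time $r^{O(r)}(s')^{O(1)}$ \cite{Kannan}; see also \cite{FT}.

\begin{proposition}[Finding a passing instance]\label{prop:dp}
In time $2^{K^{O(1)}}s^{O(1)}$ we can decide whether some layered instance passes, and find one if it exists.
\end{proposition}
\begin{proof}
We enumerate the core and choose the layers by a path search from the highest level down. All values, rates, multiplicities and capacities allowed by Definition~\ref{def:layered} have bit length polynomial in $K$ and $s$.

Condition (L1) allows $2^{K^{O(1)}}$ choices of core and capacities. For each choice we check positivity of the sizes, the order of the capacities, and (L2) on its at most $k2^{K^7}$ residuals. Under (L3), the nonzero multiplicities of a given type have the form $\lceil g^r\rceil$ and lie within a factor $K^4\Gamma$ of one another. There are $K^{O(1)}$ of them, so each layer has $2^{K^{O(1)}}$ possibilities.

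Fix the core and the capacities. A \emph{state at $i$} specifies the layers $E_{i-w},\dots,E_{i+w}$ and the leaders at $i$, with their levels and multiplicities. It determines $W_i$. There are at most $K^3\log_2(2b)$ active levels and at most $m$ leaders. The number of states at $i$ is therefore at most
\[
 2^{K^{O(1)}}\bigl(\log_2(2b)\bigr)^m\le2^{K^{O(1)}}\,m!\,(2b)^2=2^{K^{O(1)}}b^2,
\]
where we used $y^m\le m!\exp(y)$ for $y\ge0$.

A transition from $i$ to $i-1$ chooses the layer $E_{i-w-1}$. It removes $E_{i+w}$ from the list of layers and compares its fine types with the current leaders. This determines the leaders at $i-1$. Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme active levels; their difference is polynomial in $K$ and $s$. We start at $i=\ell_{\max}+w+1$, with empty layers and no leaders, and stop at $i=\ell_{\min}-w-1$. Outside this range the windows repeat those at its ends. Paths through the range correspond exactly to layered instances with the fixed core and capacities.

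Retain a state only if its window satisfies (W1) and (W2). A window has $K^{O(1)}$ distinct items, so each demand in (W1) is an integer program in $K^{O(1)}$ variables. To check (W2), take each $j$ and each $n\in\{1,\dots,\min\{b,\kappa_j\}\}\cup\{\kappa_j\}$. Ask for a set that nearly fits $C_j$, has at most $n$ items, and has value greater than $(1+2\eps)U_j(\min\{n,b\})$. After clearing denominators this is again such an integer program, with no count constraint when $n=\infty$. Kannan's theorem checks a state in time $2^{K^{O(1)}}s^{O(1)}$. The passing instances are exactly the paths through retained states, and a graph search finds one if there is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run the algorithm of Proposition~\ref{prop:dp}. If no layered instance passes, Theorem~\ref{thm:normal} shows that no instance lies in the corridor. Otherwise Proposition~\ref{prop:sound} gives the required bounds. The instance has at most $K^7$ core items and at most $K^{33}$ types at each of at most $K^3\log_2(2b)$ active levels.
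\end{proof}

\begin{corollary}[Approximate realizability]\label{cor:gap}
Let $T$ be an explicitly encoded target of $k$ profiles or hulls, with arbitrary caps, and let $0<\delta\le1$. In time $2^{(k/\delta)^{O(1)}}s^{O(1)}$ we can either correctly report that $T$ is not realizable, or return an instance with $T_j\le\Phi_j\le(1+\delta)T_j$ for every $j$. That instance has $(k/\delta)^{O(1)}\log(2b)$ distinct items.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:main} to the corridor $(T,T)$ with $K=\max\{1000,k,\lceil20/\delta\rceil\}$, and divide the returned values by $1-15/K$. The claim follows from
\begin{equation}\label{eq:twenty}
 \frac{1+4/K}{1-15/K}\le1+\frac{20}K\qquad(K\ge1000).
\end{equation}
\end{proof}

\begin{proposition}[The logarithm is necessary]\label{prop:types}
For infinitely many $b$ there is a realizable uncapped hull $T$ of length $b$ such that every instance whose hull $H$ satisfies $T\le H\le2T$ has $\Omega(\log b)$ distinct item values.
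\end{proposition}
\begin{proof}
We force an item value into each of many disjoint intervals. Let $T$ have slope $2^{-r}$ repeated $4^r$ times, for $r=0,\dots,p$. Items with these values that all fit together realize it, and $p=\Theta(\log b)$. For $c>0$ we have $T^*(c)\le\sum_{r\ge0:\,2^r<1/c}2^r\le2/c$, and hence $H^*(c)\le2T^*(c/2)\le8/c$.

Take $c=2^{-r-1}$ with $0\le r\le p$. Then $H^*(c)\ge T^*(c)\ge1/(4c)$. If no item value lies in $(c,256c]$, some optimal set at price $c$ uses only values above $256c$. That set gives $H^*(128c)\ge1/(8c)$, contrary to $H^*(128c)\le1/(16c)$. The intervals for $r=0,8,16,\dots$ are disjoint.
\end{proof}

\section{Distortion and the closure hierarchy}\label{sec:closure}
The \emph{distortion} of a target measures its distance from realizability:
\[
 \alpha^*(T)=\inf\{\alpha\ge1:\text{ some instance has }T_j\le\Phi_j\le\alpha T_j\text{ for every }j\}.
\]
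Since values can be rescaled, errors in both directions are covered by this definition. A target satisfies \emph{dominance} if $T_1\le\dots\le T_k$, a necessary condition for uncapped realizability.

\subsection{The nearest realizable hulls}
\begin{theorem}[Approximating distortion]\label{thm:nearest}
Let $T$ be an explicitly encoded uncapped target of $k$ hulls that satisfies dominance. Then $\alpha^*(T)\le k$. For $0<\delta\le1$, an instance with
\[
 T_j\le H_j\le(1+\delta)\,\alpha^*(T)\,T_j\qquad(1\le j\le k)
\]
can be found in time $2^{(k/\delta)^{O(1)}}s^{O(1)}$.
\end{theorem}
\begin{proof}
We bound the distortion by a direct construction and then search over corridors. For each $j$, take one item of size $(b+1)^{j-1}$ for each positive slope of $T_j$, with that slope as its value. Put $C_j=(b+1)^j-1$. The first $j$ groups fit $C_j$ together, and no item of a later group fits. Hence $T_j\le H_j\le T_1+\dots+T_j\le kT_j$.

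We may assume that $1/\delta$ is an integer. Put $K=\max\{1000,2k,100/\delta\}$. Apply Theorem~\ref{thm:main} to $(T,\alpha T)$ for $\alpha=(1+\delta/4)^r$, $r=0,1,\dots$, until it returns an instance. It must do so whenever $\alpha>\alpha^*(T)$, so it stops with $\alpha\le(1+\delta/4)\alpha^*(T)\le2k$. Divide the values by $1-15/K$. By \eqref{eq:twenty}, the hulls then lie between $T_j$ and $(1+\delta/5)\alpha T_j\le(1+\delta)\alpha^*(T)T_j$.
\end{proof}

\subsection{Closures that converge to realizability}
Fix the kind of curve and the caps. For an integer $K\ge K_0=\max\{1000,k\}$, the \emph{window closure} $\WC_K$ is the set of targets $T$ such that $T_j(b)\le bT_j(1)$ for all $j$ and some layered instance for the corridor $(T,T)$ passes.

\begin{theorem}[Completeness of the window closures]\label{thm:closure}
For fixed $K\ge K_0$, membership in $\WC_K$ is decidable in time polynomial in $s$, with an exponent independent of $K$. Every $T\in\WC_K$ has $\alpha^*(T)\le1+20/K$, and
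\[
 \boxed{\quad\text{realizable}=\bigcap_{K\ge K_0}\WC_K=\{T:\alpha^*(T)=1\}.\quad}
\]
\end{theorem}
\begin{proof}
We combine the preceding results with pruning and compactness. Proposition~\ref{prop:dp} gives the running time, and Proposition~\ref{prop:sound} with \eqref{eq:twenty} gives the distortion bound. Theorem~\ref{thm:normal} places every realizable target in every $\WC_K$. It remains to show that $\alpha^*(T)=1$ implies realizability.

Take a sequence of instances with $T_j\le\Phi_j\le\alpha T_j$ and $\alpha\to1$. For profiles, choose for each $j$ and $1\le n\le b$ a $j$-admissible set with at most $n$ items and value at least $T_j(n)$. For hulls, choose such a set at each positive vertex $n$ of $T_j$. To see that one exists, take a price $c>0$ at which $n$ is the unique maximizer of $T_j(n')-cn'$. An optimal set $S$ at this price satisfies
\[
 \alpha T_j(|S|)-c|S|\ge G(S)-c|S|\ge T_j(n)-cn .
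\]
As $T_j$ is bounded, this forces $|S|=n$ when $\alpha$ is close to $1$, and then $G(S)\ge T_j(n)$.

Following \cite[Lemma~3.8]{CK1}, delete all items outside the chosen sets. At most $kb^2$ items remain, and their values are bounded. Pass to a subsequence in which the labeled ground set, the admissible families and the chosen sets are constant, and the values converge. The limit values are nonnegative, obey $T$, and give each chosen set its required value. These conditions form a finite rational linear system, which therefore has a rational solution. With the sizes and capacities of any member of the subsequence, that solution realizes $T$.
\end{proof}

\subsection{Separation from exchange closure}
The error bound for $\WC_K$ does not depend on the length of the target. We compare it with EC, as defined in \cite[Definition~3.2]{CK1} for two uncapped hulls. That EC accepts some unrealizable pairs is Theorem~D of \cite{CK1}. The next result shows that its worst distortion is the same as that of dominance alone.

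\begin{proposition}[Exchange closure has distortion two]\label{prop:ec}
The supremum of $\alpha^*(T)$ over uncapped hull pairs satisfying EC is $2$.
\end{proposition}
\begin{proof}
We make both exchange clauses of EC vacuous and then use the larger exchange of \cite[Lemma~3.1(c)]{CK1}. Since EC includes dominance, Theorem~\ref{thm:nearest} gives the upper bound.

Let $p\ge10$ be an integer and put $T_2(n)=\min\{n,p\}$. Let $T_1$ have two slopes $1$, followed by $4p(p-2)$ slopes $1/(4p)$. Both hulls have maximum $p$, and dominance holds. At the only positive vertex of $T_2$, take $p$ items of value $1$, label them short, and declare the subsets with at most two items feasible at $C_1$. At each vertex $n$ of $T_1$, take its first $n$ slopes as values. Let all overlaps be empty. The attainment and subset conditions (EC1)--(EC3) hold. Clause (EC4) concerns long items and (EC5) concerns pairs declared infeasible, and there are none of either. Thus the pair satisfies EC.

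Suppose that an instance has $T_j\le H_j\le\alpha T_j$ with $\alpha\le2$. Since $H_2^*(1/p)\ge p-1$, some set $X$ fits $C_2$, has $G(X)\ge p-1$, and has all its values in $(1/p,2]$. If $Y\subseteq X$ fits $C_1$, then
\[
 G(Y)\le2\left(2+\frac{|Y|}{4p}\right)\le4+\frac{G(Y)}2,
\]
so $G(Y)\le8$. Choose $Y\subseteq X$ with $8<G(Y)\le10$; then $d(Y)>C_1$. Choose also a set $Z$ that fits $C_1$ and has $G(Z)\ge p$. The set $(X\setminus Y)\cup Z$ fits $C_2$. Since $G(X\cap Z)\le8$, its value is at least $(p-11)+(p-8)$. Hence $\alpha\ge2-19/p$, and we let $p$ grow.
\end{proof}

\section{Which restrictions are necessary?}\label{sec:open}
The construction moves the capacities when it separates the scales, and the core grows with their number. These two features suggest the first two questions.
\begin{question}
Does Corollary~\ref{cor:gap} remain true when the capacities are prescribed?
\end{question}
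\begin{question}
For fixed $\delta$, can the problem of Corollary~\ref{cor:gap} be solved in polynomial time when $k$ is part of the input?
\end{question}
For two capacities, Theorem~\ref{thm:closure} and Proposition~\ref{prop:ec} leave a wide range between EC and the window closures, which are too large to use in practice.
\begin{question}
Is there a short list of explicit necessary conditions on uncapped hull pairs that guarantees distortion at most some constant smaller than two?
\end{question}

\section*{Reproducibility}
No result depends on a computation. The external theorems used in the proofs are Dirichlet's approximation theorem, Kannan's algorithm and basic linear programming.

\begin{thebibliography}{99}\small
\bibitem{BJ} C.~E. Blair and R.~G. Jeroslow, The value function of an integer program, \emph{Math. Programming} 23 (1982), 237--273.
\bibitem{BP} R.~E. Burkard and U.~Pferschy, The inverse-parametric knapsack problem, \emph{European J. Oper. Res.} 83 (1995), 376--393.
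\bibitem{CKPP} A.~Caprara, H.~Kellerer, U.~Pferschy and D.~Pisinger, Approximation algorithms for knapsack problems with cardinality constraints, \emph{European J. Oper. Res.} 123 (2000), 333--345.
\bibitem{CK1} P.~Chaudhary and K.~Khandelwal, Inverse knapsack at two capacities and its realizable value-cardinality hull pairs, arXiv:2609.28128, revised version. First posted in September 2026 as \emph{Inverse knapsack at two capacities: which pairs of value--cardinality hulls are realizable?}
\bibitem{CK2} P.~Chaudhary and K.~Khandelwal, How large must a common first increment be to make two knapsack hulls realizable?, arXiv:2612.44057.
\bibitem{EKMR} M.~Etscheid, S.~Kratsch, M.~Mnich and H.~R\"oglin, Polynomial kernels for weighted problems, \emph{J. Comput. System Sci.} 84 (2017), 1--10; arXiv:1507.03439.
\bibitem{FT} A.~Frank and \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, \emph{Combinatorica} 7 (1987), 49--65.
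\bibitem{GG} P.~C. Gilmore and R.~E. Gomory, The theory and computation of knapsack functions, \emph{Oper. Res.} 14 (1966), 1045--1074.
\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys, A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach, \emph{SIAM J. Comput.} 17 (1988), 539--551.
\bibitem{IK} O.~H. Ibarra and C.~E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, \emph{J. ACM} 22 (1975), 463--468.
\bibitem{Kannan} R.~Kannan, Minkowski's convex body theorem and integer programming, \emph{Math. Oper. Res.} 12 (1987), 415--440.
\bibitem{OS} R.~O'Donnell and R.~A. Servedio, The Chow parameters problem, \emph{SIAM J. Comput.} 40 (2011), 165--199.
\bibitem{RFS} J.~Roland, J.~R. Figueira and Y.~De Smet, The inverse $\{0,1\}$-knapsack problem: theory, algorithms and computational experiments, \emph{Discrete Optim.} 10 (2013), 181--192.
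\end{thebibliography}

\end{document}
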